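# Sensitivity of Statistical Range Queries: A Short Proof of the Two-Clique Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**—Inan, Gursoy and Saygin bounded the $L_1$ sensitivity of a batch of statistical range queries by the largest number of queries that two records can satisfy between them. They identified this number with the largest union of two maximal cliques in the graph of intersecting ranges. We give a self-contained proof of both statements in two short steps. The setting is theirs: a single table, numeric attributes normalized to $[0,1)$, non-empty rectangular ranges, aggregates such as COUNT, SUM, MIN and MAX, and neighboring databases that differ by one replaced record. The proof needs no maximal popularity sets, exchange argument, bijection or sink vertex. We also show that no smaller bound can both depend on the graph alone and hold for all schemas.

**Index Terms**—Differential privacy, sensitivity, range queries, cliques, Helly property.

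## 1 Introduction

The Laplace mechanism [3] answers a batch $Q$ of queries with $\varepsilon$-differential privacy by adding noise of scale $S/\varepsilon$, where $S$ is any upper bound on the sensitivity of $Q$. A smaller bound gives more accurate answers, but computing the sensitivity exactly is NP-hard even for range queries [4].

Inan, Gursoy and Saygin [1] approach the problem through a graph in which two queries are adjacent when their ranges intersect. Their main result, Theorem 2 together with Corollary 2 of [1], bounds the sensitivity by the largest union of two maximal cliques.

Their proof works with the *popularity set* of a record, which is the set of all queries whose ranges contain it. Not every clique is a popularity set. They therefore define maximal popularity sets, show by an exchange argument that these suffice, and put them in bijection with maximal cliques. An auxiliary vertex represents the records that satisfy no query. Three supporting theorems are quoted from an earlier paper [2].

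### 1.1 Overview and contributions

We ask only whether a set of queries is *contained* in a popularity set. For non-empty rectangular ranges, the sets with this property are exactly the cliques. Containment is all that an optimization of union sizes needs, so there are no maximal objects to match up.

As a running example, take five queries that select the following closed intervals of ages, written before normalization:

$$q_1:[10,40],\quad q_2:[20,50],\quad q_3:[30,70],\quad q_4:[60,80],\quad q_5:[85,95].$$

Their graph consists of the triangle $\{q_1,q_2,q_3\}$, the edge $\{q_3,q_4\}$ and the isolated vertex $q_5$. Two cliques cover at most four vertices, so the bound is 4.

Under the assumptions of Sec. 2, the contributions are as follows:

- We prove the main result of [1] directly from the definitions, including the bound on a single query and the geometric fact that [1] quotes from [2].
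- We read off the results of [1] on COUNT queries and on unbounded differential privacy from the same proof.
- We show that, for every query set, the bound is attained by a set of COUNT queries with the same graph and one extra attribute.

Sec. 2 fixes the model and Sec. 3 contains the proof. Sec. 4 treats the limits of graph-based bounds. Sec. 5 discusses earlier work, and Sec. 6 concludes.

## 2 Preliminaries

### 2.1 Database schema and sensitivity

A record is an element of $\Omega=\Omega_1\times\dots\times\Omega_d$. Each $\Omega_i$ is non-empty and totally ordered, and may be finite or infinite. Categorical values can be ordered arbitrarily. Numeric attributes take values in $[0,1)$. A database is a finite multiset of records, and $T+r$ denotes the database $T$ with the record $r$ added.

**Definition 1 (Sensitivity).** For a finite set $Q$ of queries,

$$S_{L_1}(Q)=\sup_{T,\,r,\,r'}\ \sum_{q\in Q}\bigl|q(T+r)-q(T+r')\bigr|.$$

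### 2.2 Statistical range queries

A query $q$ selects the records in its range $R_q\subseteq\Omega$ and returns an aggregate of them. Queries are labelled, so repetitions are allowed.

*Ranges.* On each attribute, $q$ imposes a lower condition ($\ge a$, $>a$, or none) and an upper condition ($\le b$, $<b$, or none). This includes equality and BETWEEN. Of any two lower conditions on an attribute, one implies the other, and the same holds for upper conditions. We assume $R_q\neq\emptyset$. A query with empty range has a constant answer and can be discarded.

*Aggregates.* The aggregate is of one of two kinds:

- COUNT or SUM, with or without DISTINCT, where the empty sum is 0;
- any function of the selected records with values in a fixed interval of length 1, such as MIN, MAX, the median or the mean. Where SQL would return NULL, a fixed value in that interval is returned.

**Definition 2 (Popularity set [4], [1]).** For $r\in\Omega$, let $pop(r)=\{q\in Q: r\in R_q\}$.

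### 2.3 The query graph

**Definition 3 (Query graph [2]).** The graph $G$ has vertex set $Q$. Distinct queries $p$ and $q$ are adjacent when $R_p\cap R_q\neq\emptyset$.

A clique is a possibly empty set of pairwise adjacent vertices, and $MCS(G)$ is the largest size of a clique. Put

$$B(G)=\max_{\text{cliques } C,\,C'}|C\cup C'|,$$

where $C=C'$ is allowed. Every clique extends to a maximal one, so $B(G)$ is also the largest size of a union of two maximal cliques. This is the form used in [1].

## 3 Bounding sensitivity with two cliques

### 3.1 The main theorem

**Theorem 1 (Inan, Gursoy and Saygin [1]).** For every finite set $Q$ of queries as in Sec. 2.2,

$$S_{L_1}(Q)\ \le\ \max_{r,r'\in\Omega}|pop(r)\cup pop(r')|\ =\ B(G)\ \le\ \min\{|Q|,\ 2\,MCS(G)\}.$$

*Proof:* **Step 1.** Fix $T$ and $q$. As $x$ varies over $\Omega$, the answer $q(T+x)$ stays in one interval of length 1. This interval is $[q(T),\,q(T)+1]$ for COUNT and SUM, and the given interval for the other aggregates. Moreover, $q(T+x)=q(T)$ when $x\notin R_q$. So replacing $r$ by $r'$ changes only the answers of queries in $pop(r)\cup pop(r')$, each by at most 1. This proves the first inequality.

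**Step 2.** We claim that, for $C\subseteq Q$,

$$C\text{ is a clique}\iff C\subseteq pop(r)\text{ for some } r\in\Omega. \tag{1}$$

Ranges that contain a common record intersect pairwise, which gives "$\Leftarrow$". For "$\Rightarrow$", we may assume $C\ne\emptyset$. On attribute $i$, let $p\in C$ have the strictest lower condition and let $s\in C$ have the strictest upper condition, possibly with $p=s$. Choose a record in $R_p\cap R_s$ and call its $i$-th coordinate $r_i$. This value satisfies the two strictest conditions, and hence every condition that $C$ imposes on attribute $i$. Thus $r=(r_1,\dots,r_d)$ lies in every range of $C$.

By (1), every set $pop(r)\cup pop(r')$ is a union of two cliques, and every union of two cliques lies in such a set. This proves the equality. The last inequality holds because a union of two cliques lies in $Q$ and has at most $2\,MCS(G)$ elements. □

In the running example, the strictest conditions of the triangle are $\text{Age}\ge30$ and $\text{Age}\le40$, so age 35 satisfies all three queries. If the five queries are counts, replacing age 35 by age 90 changes four answers by 1 each. The bound is then attained.

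### 3.2 COUNT queries and unbounded differential privacy

The next two statements recover Theorems 3 and 11 of [1].

**Corollary 1.** If every query in $Q$ is a COUNT(\*) query, then $S_{L_1}(Q)=\max_{r,r'}|pop(r)\,\triangle\,pop(r')|$, where $\triangle$ is symmetric difference.

*Proof:* For such a query, $q(T+r)-q(T+r')=\mathbf 1[r\in R_q]-\mathbf 1[r'\in R_q]$. Take absolute values and sum over $Q$. □

In unbounded differential privacy [5], the neighboring databases are $T$ and $T+r$.

**Corollary 2.** For these neighbors and $Q$ as in Sec. 2.2, the sensitivity is at most $MCS(G)$. Equality holds if every query is a COUNT(\*) query.

*Proof:* The interval in Step 1 also contains $q(T)$. Hence adding $r$ changes only the answers in $pop(r)$, each by at most 1, and by exactly 1 for COUNT(\*). By (1), $\max_r|pop(r)|=MCS(G)$. □

### 3.3 Discussion

*Other aggregates and ranges.* The form of the aggregate is used only to show that one replacement moves an answer by at most 1. Any other aggregate with that property is covered too.

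Rectangularity is used only for "$\Rightarrow$" in (1). For ranges of arbitrary shape, Theorem 1 therefore holds with "$\le$" in place of "$=$", which is all that privacy requires. Equality can then fail. For the ranges $\{1,2\},\{2,3\},\{1,3\},\{4\}$, two cliques cover all four queries, while two records satisfy at most three.

*The sink vertex.* The graph in [1] sometimes has an extra isolated vertex that is not a query. It must not be counted in the equality of Theorem 1: for a single query with a proper range, the two sides would be 1 and 2. Algorithm 4 of [1] corrects for this, and its output is our $B(G)$:

- If $G$ is complete, the algorithm returns $|Q|=B(G)$, with or without the sink.
- Otherwise, a largest clique and one vertex outside it give $B(G)\ge MCS(G)+1$. A pair of cliques that includes the sink has at most this many vertices, so the sink does not affect the maximum.

Thus Theorem 1 bounds the sensitivity by exactly the number which that algorithm computes.

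## 4 Limitations of graph-based bounds

Sec. 5.5 of [1] shows that $G$ does not determine the sensitivity. Statement (1) also gives the worst case for each graph.

**Theorem 2.** For every $Q$ as in Sec. 2.2, there is a set $Q^*$ of COUNT(\*) range queries, on a schema with one extra attribute, that has the same graph $G$ and satisfies $S_{L_1}(Q^*)=B(G)$.

*Proof:* Choose cliques $C,C'$ with $|C\cup C'|=B(G)$. Replacing $C'$ by $C'\setminus C$, we may assume that they are disjoint. Add an attribute $Z$ with values $0,\frac13,\frac23$ and change every aggregate to COUNT(\*). Add the condition $Z\le\frac13$ to the queries in $C$ and the condition $Z\ge\frac13$ to those in $C'$. Every query accepts $Z=\frac13$, so the graph is unchanged.

By (1), there are records $r,r'$ of the old schema with $C\subseteq pop(r)$ and $C'\subseteq pop(r')$. Extend $r$ by $Z=0$ and $r'$ by $Z=\frac23$. Each query in $C\cup C'$ now accepts exactly one of the two records. Corollary 1 gives $S_{L_1}(Q^*)\ge B(G)$, and Theorem 1 gives the reverse inequality. □

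Consequently, a bound that depends only on $G$ and holds for all schemas is never smaller than $B(G)$. In particular, the maximum of $|C\triangle C'|$ over all pairs of cliques, suggested as a tighter bound in Sec. 5.5 of [1], equals $B(G)$. This can also be seen directly from $C\triangle C'\subseteq C\cup C'=C\triangle(C'\setminus C)$.

## 5 Related work

**Sensitivity of range queries.** Popularity sets go back to Xiao and Tao [4]. The query graph and the maximum-clique bound are due to Inan, Gursoy, Esmerdağ and Saygin [2]. Theorem 1 and Corollaries 1 and 2 are results of [1], which contains the only earlier proof of the two-clique bound that we know. The table compares the two proofs.

| Ingredient in [1] | Treatment here |
|---|---|
| Bound for one query (Th. 1, quoted from [2]) | Proved in Step 1 |
| Four-way partition of $Q$ (Th. 2) | One sentence of Step 1, with no partition |
| Cliques and range intersections (Th. 4 and 5, quoted from [2]) | Proved in Step 2 |
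| Map from popularity sets to cliques, using the sink (Th. 6) | Subsumed by (1), with no sink |
| Maximal popularity sets and exchange argument (Def. 9, Th. 9, Cor. 1) | Not needed |
| Bijection with maximal cliques (Th. 10, leading to Cor. 2) | Not needed |
| Bounds $\lvert Q\rvert$ and $2\,MCS(G)$ (Th. 7 and 8) | Immediate from the definition of $B(G)$ |

We know the proofs in [2] only through their description in [1], and the comparison does not rely on their length.

**The Helly property.** Statement (1) is the classical Helly property of axis-parallel boxes; see [6] for background. Taking the strictest lower and upper conditions is the standard argument for intervals. Neither this argument nor the idea of counting affected queries is new. Our simplification is to apply (1) to all cliques through containment, which removes the intermediate theory of maximal sets.

**Composition.** Smith et al. [7] bound the largest number of queries sharing one record by the clique and chromatic numbers of the query graph, for a wider class of predicates. They use the implication "$\Leftarrow$" of (1) and note that its converse can fail for their queries. Guerra-Balboa et al. [8] study composition under general neighborhood relations, including record replacement, where two disjoint parts of a database can change at once.

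## 6 Conclusion

For normalized queries with non-empty rectangular ranges, the two-clique bound rests on two facts. Replacing a record moves only the answers of queries that contain the old or the new record, each by at most 1. A set of queries shares a record exactly when it is a clique. The second fact also shows that any improvement valid for all schemas must use information beyond the query graph.
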